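# The Earliest Ancestor: A Short Proof of Suna's Confounder Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Confounder discovery builds an adjustment set for a causal query without access to the causal diagram. The Suna system of Liu, Xia, Alabi and Wu does this one variable at a time. It rests on the theorem that, while a non-causal path remains open, some confounder is an unconfounded ancestor of the treatment. The existing argument locates a fork by induction, concatenates two paths, and repeats, so it also needs a termination claim.

We observe that the variable can be named in advance: it is the earliest unblocked ancestor of the treatment that lies on any open path between treatment and outcome. One path substitution verifies this choice. The statement also needs a correction. If "unconfounded" means that all back-door paths are closed, we prove it for every conditioning set that the theorem allows. If it means that all non-causal paths are closed, as printed, it is false for a diagram with five variables. We prove the printed conclusion for a class of conditioning sets that includes every set the iteration can reach.

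## 1 INTRODUCTION

To estimate the effect of a treatment $T$ on an outcome $O$ from observational data, an analyst adjusts for a set $\mathbf{Z}$ that closes the non-causal paths between them. The back-door criterion [6] identifies such sets in a causal diagram, but the diagram is rarely available.

Liu et al. [5] avoid this requirement by growing $\mathbf{Z}$ iteratively. Their main theorem [5, Theorem 6.1] says that the next confounder can be found among the unconfounded ancestors of $T$, which their system detects with bivariate tests. Their proof is itself a search. It proposes a variable, repairs the proposal if it is confounded with $T$, and argues that the repairs end.

In this paper, we remove the search. Consider the variables that have an open causal path to $T$ and lie *anywhere* on an open path between $T$ and $O$. Let $Z$ be the earliest of them in a topological order. No open path between $T$ and $O$ has an edge into $Z$, since that edge would come from an earlier such variable. But an open back-door path from $Z$ to $T$ would supply a detour that creates exactly such a path. Our contributions are the following:

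- We prove the theorem with one choice and one path substitution, without a search for a fork, an iteration, or a termination argument.
- We give a counterexample to the printed wording, and prove the back-door version with no further restriction on $\mathbf{Z}$.
- We recover the printed wording at every step of the discovery procedure, whichever eligible variables were selected before.

**Note:** Appendix A contains the complete proof. It uses only Sections 3 and 4 and relies on no cited result.

## 2 RELATED WORK

**Confounder Discovery.** The theorem is due to Liu et al. [5], and their Appendix A is the only earlier argument for it that we know. The ideas of rerouting along an offending path and measuring progress by topological order are theirs. We change the class of variables considered and the way the path is rerouted. Guo and Zhao [4] select confounders by eliciting local structure from a user. We borrow their term *confounding arc*. Our passage from a diagram to its projection is a special case of their Theorem 2, which we prove directly.

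**Causal Discovery.** DirectLiNGAM [7] repeatedly extracts a variable that is first in a causal order. Entner et al. [2] use non-Gaussianity to test whether adjustment gives a consistent effect estimate. These works concern statistical detection, whereas our question is purely graphical.

**Path Arguments.** Following arrows to a collider and cutting loops out of open walks are standard in the theory of d-separation [3, 8]. Variables with an open causal path to a given variable are the *unblocked ancestors* of Zhang et al. [11]. Following a detour only until its first return is the classical ear argument for undirected graphs [10].

**Definitions of a Confounder.** VanderWeele and Shpitser [9] show that blocking a back-door path and reducing numerical bias are different properties. Section 4 explains why the theorem must refer to the first.

## 3 BACKGROUND

**Causal DAG.** Let $\mathcal{G}$ be a finite directed acyclic graph. An edge $U \to V$ *leaves* $U$ and *enters* $V$. A *walk* may traverse edges in either direction, and a *path* is a walk without repeated vertices. A path from $U$ to $V$ is *causal* if all its edges point towards $V$. It is a *back-door path* for $(U,V)$ if its first edge enters $U$. An interior position of a walk is a *collider* if both adjacent edges enter it, and a *fork* if both leave it. We write $\mathrm{De}(T)$ for the descendants of $T$, and $\mathrm{An}(\mathbf{Z})$ for $\mathbf{Z}$ together with its ancestors.

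**D-separation.** A walk with endpoints outside $\mathbf{Z}$ is *open* given $\mathbf{Z}$ if

- **(a)** none of its edges leaves a member of $\mathbf{Z}$, and
- **(b)** each of its colliders lies in $\mathrm{An}(\mathbf{Z})$.

Otherwise it is *closed*. This is the usual definition, since (a) says that no non-collider lies in $\mathbf{Z}$. The conditioning set is $\mathbf{Z}$ unless we specify another. We use one immediate consequence:

> **(F)** If two edges of an open walk face each other, as in $U \to V \cdots V' \leftarrow U'$, then their endpoints lie in $\mathrm{An}(\mathbf{Z})$.

Indeed, following the arrows from either edge until the direction first reverses leads to a collider.

**Projection.** A *confounding arc* is a collider-free path whose end edges enter its two endpoints. The projection of $\mathcal{G}$ onto $\mathbf{S}$ has vertex set $\mathbf{S}$. It has an edge $U \to V$ if $\mathcal{G}$ has a causal path from $U$ to $V$ with interior outside $\mathbf{S}$. It has an edge $U \leftrightarrow V$ if $\mathcal{G}$ has a confounding arc between them with interior outside $\mathbf{S}$. A bidirected edge enters both its endpoints and leaves neither, so the definitions above carry over.

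## 4 PROBLEM DEFINITION

**Problem Formulation.** Fix a query $Q=(T,O)$ and a set $\mathbf{Z}$ with $\mathbf{Z} \cap \mathrm{De}(T)=\emptyset$. For a variable $Z$, let $\mathcal{G}_Z$ be the projection of $\mathcal{G}$ onto $\{T,Z\} \cup \mathbf{Z}$. Theorem 6.1 of [5] asserts that the following problem always has a solution.

**Problem 1 (Finding the Next Confounder).** *Given that some non-causal path from $T$ to $O$ is open, find a variable $Z$ such that*

- **(1⁺)** *$Z$ has an open causal path to $T$, and every non-causal path from $Z$ to $T$ in $\mathcal{G}_Z$ is closed;*
- **(2)** *$Z$ is a confounder for $Q$ given $\mathbf{Z}$.*

The argument in [5] treats every violation of (1⁺) as an open back-door path. We keep the two notions apart and also consider the following condition:

- **(1)** *In both $\mathcal{G}$ and $\mathcal{G}_Z$, the variable $Z$ has an open causal path to $T$, and every back-door path for $(Z,T)$ is closed.*

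**Assumptions.** As is implicit in [5], $T$ and $O$ are distinct and lie outside $\mathbf{Z}$, and $O$ is not an ancestor of $T$. In particular, $T \notin \mathrm{An}(\mathbf{Z})$. The assumption on $O$ excludes diagrams such as $O \to T$, which has no third variable to offer. We use it only to ensure $Z \neq O$.

**Confounders.** We read (2) in the sense that the proof in [5] verifies: $Z$ is a fork on an open back-door path for $Q$, so conditioning on $Z$ closes that path. We will also show that conditioning on $Z$ opens no new path.

A decrease in numerical bias cannot be promised, because biases can cancel (see also [1, 9]). For example, let $T=A+B+\epsilon_T$ and $O=A-B+\epsilon_O$, where $A,B,\epsilon_T,\epsilon_O$ are independent uniform variables of unit variance. The regression coefficient of $O$ on $T$ is $0$, the true effect. It becomes $-1/2$ after adjusting for $A$ alone, and $1/2$ after adjusting for $B$ alone.

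## 5 CAUSAL CONFOUNDER DISCOVERY

We first examine the existing argument and its limitations. We then state the theorem and apply it to iterative discovery.

### 5.1 Baseline

The argument in [5] starts with an open back-door path for $Q$ and finds the fork $Z$ nearest to $T$ (their Lemma A.1). If an open non-causal path joins $T$ to $Z$, it is concatenated with the old path from $Z$ to $O$ (their Lemma A.2). The two steps repeat, and termination is inferred from the claim that the fork moves earlier in topological order.

There are two difficulties. First, the concatenation need not be a path. Second, the fork need not move earlier, and the printed statement can then fail.

**Example 1.** *Let $\mathbf{Z}=\{M\}$, and let $\mathcal{G}$ have the edges*

$$A \to M \leftarrow B, \qquad A \to T \leftarrow B, \qquad B \to O, \qquad T \to O.$$

*The variable $M$ is not a descendant of $T$, and $T \leftarrow B \to O$ is open. Only $A$ and $B$ have causal paths to $T$. However, $\mathcal{G}_A$ contains the open non-causal path $A \to M \leftrightarrow T$, and $\mathcal{G}_B$ contains $B \to M \leftrightarrow T$. Hence no variable satisfies (1⁺), and the baseline alternates between $B$ and $A$.*

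The offending paths in this example leave $A$ and $B$, so condition (1) is unaffected. They are open because $\mathbf{Z}$ already contains a variable that is confounded with $T$.

### 5.2 The Main Theorem

Call $\mathbf{Z}$ *clean* if no confounding arc with interior outside $\mathbf{Z}$ joins $T$ to a member of $\mathbf{Z}$.

**Theorem 5.1.** *Let $\mathbf{Z} \cap \mathrm{De}(T)=\emptyset$, and suppose that some non-causal path from $T$ to $O$ is open given $\mathbf{Z}$. Then some variable $Z \notin \mathbf{Z} \cup \{T,O\}$ satisfies (1) and (2). If $\mathbf{Z}$ is clean, the same variable satisfies (1⁺).*

The proof is in Appendix A. Its only construction replaces a segment of an open path by a detour, as the next example illustrates.

**Example 2.** *Let $\mathbf{Z}=\emptyset$, and let $\mathcal{G}$ be the union of the paths*

$$p:\ T \leftarrow X \to W \to O, \qquad q:\ X \leftarrow U \to W \to T.$$

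*The baseline forms $T \leftarrow W \leftarrow U \to X \to W \to O$, which visits $W$ twice. Cutting out the loop loses $U$, the variable we want. Instead, we follow $q$ until it first returns to $p$, at $W$, and substitute this detour for the segment $X \to W$. The result is the open path $T \leftarrow X \leftarrow U \to W \to O$. It contains a parent of $X$, so $X$ was not the earliest choice.*

### 5.3 Algorithm

Consider the iteration of [5] with exact tests. It starts from $\mathbf{Z}=\emptyset$ and repeatedly adds a variable that satisfies (1), or (1⁺), for the current set. Call any set obtained in this way *reachable*. The choices are arbitrary and need not agree with the choice in our proof.

**Corollary 5.2.** *Every reachable set is clean and contains no descendant of $T$. Hence Theorem 6.1 of [5] holds as printed for every reachable set.*

*Proof.* Let $M \in \mathbf{Z}$ have been added when the current set was $\mathbf{Z}_0 \subset \mathbf{Z}$. Then $M$ is an ancestor of $T$, so it is not a descendant. A confounding arc between $M$ and $T$ with interior outside $\mathbf{Z}$ would give an edge $M \leftrightarrow T$ in the projection onto $\{T,M\} \cup \mathbf{Z}_0$. This edge violates both (1) and (1⁺), so $M$ could not have been added. Thus $\mathbf{Z}$ is clean, and Theorem 5.1 applies. □

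In particular, if no variable satisfies (1⁺) and (2) for a reachable set, that set meets the back-door criterion. The following supplement shows that no step undoes earlier progress. It is proved in Appendix B and is not needed for Theorem 5.1.

**Proposition 5.3.** *If $Z$ satisfies (1), then every path between $T$ and $O$ that is open given $\mathbf{Z} \cup \{Z\}$ is open given $\mathbf{Z}$. If $Z$ also satisfies (2), adding it strictly shrinks the set of open non-causal paths for $Q$.*

## 6 CONCLUSIONS

The earliest unblocked ancestor of the treatment on an open treatment–outcome path is a confounder, and it has no open back-door path to the treatment. Allowing this variable to lie anywhere on the path makes it easy to find a first candidate and easy to contradict minimality. This removes the fork lemma, the iteration and the termination claim of the earlier argument.

**Discussion.** Example 1 rules out any proof of the printed wording for arbitrary conditioning sets. By Corollary 5.2, the exception never arises when Suna starts from the empty set and its tests are exact. It can arise if an analyst supplies the initial set or a test admits a wrong variable. We make no claim about the accuracy of those tests.

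## A ON THE EXISTENCE OF CONFOUNDERS

**Theorem A.1 (Theorem 5.1 restated).** *Let $\mathbf{Z} \cap \mathrm{De}(T)=\emptyset$, and suppose that some non-causal path from $T$ to $O$ is open given $\mathbf{Z}$. Then some variable $Z \notin \mathbf{Z} \cup \{T,O\}$ satisfies (1) and (2). If $\mathbf{Z}$ is clean, the same variable satisfies (1⁺).*

### A.1 Proof in the Causal Diagram

Call a variable outside $\mathbf{Z} \cup \{T\}$ a *candidate* if it has an open causal path to $T$ and lies on an open path between $T$ and $O$. Every open non-causal path from $T$ to $O$ begins with an edge $T \leftarrow V$, since otherwise (F) would put $T$ in $\mathrm{An}(\mathbf{Z})$. This $V$ is a candidate.

Let $Z$ be the first candidate in a topological order, and let $p$ be an open path between $T$ and $O$ through $Z$. As an ancestor of $T$, the variable $Z$ is not $O$. Moreover,

$$\text{no open path between } T \text{ and } O \text{ contains an edge } P \to Z, \tag{$*$}$$

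because $P$ would lie outside $\mathbf{Z}$ by (a), and so would be an earlier candidate. Thus $Z$ is a fork on $p$. The path $p$ is therefore non-causal, hence a back-door path, which proves (2).

Suppose that $q$ is an open path from $Z$ to $T$ whose first edge enters $Z$. Let $W$ be the first vertex of $q$ after $Z$ that lies on $p$ (possibly $T$). Replace the segment of $p$ between $Z$ and $W$ by the segment of $q$ between them. This gives a path $p'$ between $T$ and $O$ with an edge entering $Z$.

The path $p'$ inherits (a) from $p$ and $q$. It also inherits (b), except possibly at $Z$ and $W$. The vertex $Z$ is not a collider, because the retained edge of $p$ leaves it. If $W$ is a collider, the retained edge of $p$ at $W$ enters $W$. On $p$, this edge faces the edge that leaves $Z$ towards $W$, so $W \in \mathrm{An}(\mathbf{Z})$ by (F). Hence $p'$ is open, contradicting $(*)$. This proves (1) in $\mathcal{G}$.

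### A.2 Passing to the Projection

The open causal path from $Z$ to $T$ gives the edge $Z \to T$ in $\mathcal{G}_Z$. Suppose that $\mathcal{G}_Z$ has an open back-door path for $(Z,T)$. Its interior vertices belong to $\mathbf{Z}$, so they are all colliders. Expand each edge into a path of $\mathcal{G}$ that it represents. The result is an open walk whose first edge enters $Z$, and which visits $Z$ and $T$ only at its ends.

Whenever a vertex repeats, cut out the loop between two of its occurrences. This keeps the first edge and keeps the walk open: if the cut creates a collider, its two edges faced each other before the cut, and (F) applies. We obtain an open back-door path for $(Z,T)$ in $\mathcal{G}$, which Section A.1 excludes. This proves (1) in $\mathcal{G}_Z$.

Finally, let $\mathbf{Z}$ be clean. An edge of $\mathcal{G}_Z$ between $M \in \mathbf{Z}$ and $T$ cannot be $M \leftrightarrow T$, by cleanness, or $M \leftarrow T$, since $M \notin \mathrm{De}(T)$. It therefore leaves $M$, and no open path from $Z$ to $T$ uses it. So every such open path is a single edge, and by (1) that edge is $Z \to T$. This proves (1⁺). □

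## B ADJUSTMENT OPENS NO NEW PATHS

*Proof of Proposition 5.3.* Suppose that a path $r$ between $T$ and $O$ is open given $\mathbf{Z} \cup \{Z\}$ but closed given $\mathbf{Z}$. Then it has a collider outside $\mathrm{An}(\mathbf{Z})$. Let $C$ be the one nearest to $T$. There is a directed path from $C$ to $Z$, possibly of length zero, and none of its vertices lies in $\mathrm{An}(\mathbf{Z})$.

Walk backwards along this directed path from $Z$ to $C$, and then along $r$ to $T$. This walk is open given $\mathbf{Z}$, and its first edge enters $Z$. It visits $T$ only once, since $T$ is not an ancestor of $Z$. It also visits $Z$ only once: $Z$ can occur on $r$ only as a collider, and the colliders strictly between $C$ and $T$ lie in $\mathrm{An}(\mathbf{Z})$, whereas $Z$ does not. Cutting out loops as in Section A.2 gives an open back-door path for $(Z,T)$, contradicting (1).

If $Z$ also satisfies (2), conditioning on it closes a non-causal path that was open, so the inclusion is strict. □
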